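# Lyapunov Exponent Analysis of Reflected Gradient Langevin Dynamics: Reflection Can Be Chaotic Where Projection Contracts

Claude

*Autonomous unpublished manuscript*

## Abstract

Reflected gradient Langevin dynamics (RGLD) and projected gradient Langevin dynamics (PGLD) discretize the same reflected diffusion, and they have been compared through the laws of their iterates. This work asks how a run with a fixed random seed depends on its initial point. We prove that the top Lyapunov exponent of RGLD converges as the step size $\eta$ tends to zero, on every smooth bounded region in dimension $d\ge2$. The limit satisfies a Fisher information identity with a mean curvature term. It need not equal the exponent of the diffusion, and it can have the opposite sign. At high temperature, RGLD is chaotic on every planar region with a hole. At low temperature, it is chaotic at a nondegenerate minimizer on a curved boundary whenever the second normal derivative of the objective is negative. PGLD contracts in the first case when there is one hole, and always in the second. Shortening the reflection by a fraction of order $\sqrt\eta$ restores this contraction and keeps the bias of order $\eta$.

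## 1 Introduction

Consider the constrained problem

$$\min_{x\in K} f(x),\tag{1}$$

where $K\subset\mathbb R^d$ is a bounded region with smooth boundary, and neither $K$ nor $f$ need be convex. Sato et al. (2022) approach (1) with the RGLD iteration

$$X_{k+1}=(2\mathcal P_K-\mathrm{id})\Big(X_k-\eta\nabla f(X_k)+\sqrt{2\eta/\beta}\,\xi_{k+1}\Big).$$

Here $\mathcal P_K$ is the nearest-point projection, $\beta$ is the inverse temperature, and the $\xi_k$ are Rademacher vectors. Replacing $2\mathcal P_K-\mathrm{id}$ by $\mathcal P_K$ gives PGLD. Their analysis favors reflection, while their two-dimensional experiment shows almost no difference between the two.

Their proof differentiates the limiting diffusion with respect to its initial point. We ask what happens when the *algorithm* is differentiated instead. **Does RGLD forget a small change of its initial point at the same rate as the diffusion it approximates?** This rate governs automatic differentiation through the algorithm and the stability of runs that share a random seed. Table 1 shows that the answer is no.

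| problem | diffusion | PGLD and damped RGLD | RGLD |
|---|---|---|---|
| unit disc, $f=0$ | $-4/\beta$ | negative | $-(3-\sqrt5)/\beta$ |
| annulus, $f=0$ | negative | negative | **positive** |
| unit ball, $f=-\frac12\lvert x+e_1\rvert^2$, $\beta\to\infty$ | not treated here | at most $-1$ | $\mathbf{+1}$ |

Table 1: Top Lyapunov exponents per unit time as $\eta\to0$. The diffusion entries follow from Burdzy et al. (2006). The others are proved in this work.

The mechanism is visible in one dimension. A projection erases a perturbation, whereas a reflection only changes its sign. Thus RGLD has $|\partial X_N/\partial X_0|=\prod_k|1-\eta f''(X_k)|$, which grows if $f''<0$. In higher dimensions, there are about $\eta^{-1/2}$ reflections per unit time, and they do not commute. Even the existence of a limiting rate then needs proof.

**Our Contributions** We prove that the limiting exponent exists and does not depend on the noise distribution (Theorem 3.3). We show that it is positive in two natural regimes, one determined by the shape of $K$ and one by the constrained minimizer (Theorems 3.4 and 3.5). We also give a damped reflection that combines the contraction of PGLD with the first-order accuracy of RGLD (Proposition 3.6). Finally, for noise with a density, a positive exponent prevents two runs from ever synchronizing (Theorem 3.7).

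**Related Works** Projection schemes for reflected diffusions have weak order $1/2$ in general (Costantini et al., 1998). Reflection has weak order one, over finite horizons (Bossy et al., 2004) and for ergodic averages (Leimkuhler et al., 2023). Convergence guarantees for PGLD were given by Bubeck et al. (2018) and Lamperski (2021). These guarantees concern laws, and nothing below contradicts them.

For equations without boundary, Talay (1991) and Grorud and Talay (1996) showed that standard schemes approximate Lyapunov exponents correctly, under nondegeneracy assumptions. With a boundary, the closest work is Burdzy et al. (2006). They compute the exponent of planar reflected Brownian motion, under mild conditions on the boundary, and prove synchronization when there is at most one hole. The Gauss–Bonnet theorem already plays a role there. Derivatives of reflected flows are studied by Burdzy (2009), Andres (2011), and Arnaudon and Li (2017). Mattingly (2003) treats random foldings of an interval. To our knowledge, the exponent of the reflection scheme has not been determined before.

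Our method uses the direction process of Furstenberg (1963) and Khasminskii (1967). The Fisher information identity for diffusions without boundary is due to Bedrossian et al. (2022). We need a version in which the direction jumps at the boundary and no density is known in advance. We obtain it by renormalization in the sense of DiPerna and Lions (1989).

## 2 The Algorithms: RGLD and Its Damped Variant

**Notation** For $p\in\partial K$, let $\nu_p$ be the outer unit normal, and put
$$\Pi_p=I-\nu_p\nu_p^\top,\qquad \rho_p=I-2\nu_p\nu_p^\top.$$
The shape operator $S_p$ is the tangential derivative of $\nu$, extended by $S_p\nu_p=0$. For the unit ball, $S_p=\Pi_p$. Fix a smooth function $s$ that is positive in the interior $K^\circ$ and equals the signed distance to $\partial K$ near $\partial K$.

Let $\sigma$ be the surface measure on $\partial K$, and let $\omega$ be the uniform probability on the unit sphere $\mathbb S\subset\mathbb R^d$. We write $\pi\propto e^{-\beta f}$ for both the Gibbs distribution on $K$ and its density, and set
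$$\pi_\partial(dp)=\beta^{-1}\pi(p)\,\sigma(dp),\qquad \gamma=\pi+\pi_\partial,\qquad h=\sqrt{2\eta/\beta}.$$

**Algorithm 2.1** (RGLD with parameter $\theta\in[0,1]$).
$$X'_{k+1}=X_k-\eta\nabla f(X_k)+h\xi_{k+1},\qquad X_{k+1}=(1+\theta)\mathcal P_K(X'_{k+1})-\theta X'_{k+1}.$$

We call these the gradient step and the boundary step. The choice $\theta=1$ is RGLD and $\theta=0$ is PGLD.

For small $\eta$, a point $X'_{k+1}\notin K$ is uniquely of the form $p+r\nu_p$ with $0<r\le Ch$. The boundary step sends it to $p-\theta r\nu_p\in K$ and has derivative
$$D_\theta(p,r)=(1+\theta)(I+rS_p)^{-1}\Pi_p-\theta I.\tag{2}$$
Let $D_{k+1}$ be this matrix if $X'_{k+1}\notin K$, and $I$ otherwise. Define
$$J_0=I,\qquad J_{k+1}=D_{k+1}\big(I-\eta\nabla^2f(X_k)\big)J_k.$$
Then $J_N=\partial X_N/\partial X_0$ whenever no $X'_k$ lies on $\partial K$. For $\theta>0$, this holds for almost every $X_0$. We write $\underline\lambda_{\eta,\theta}$ and $\overline\lambda_{\eta,\theta}$ for the lower and upper limits of $(N\eta)^{-1}\log\|J_N\|$ as $N\to\infty$.

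We say that *the damped schemes contract at rate $\alpha$* if there are $M,\eta_0>0$ such that
$$\overline\lambda_{\eta,\theta}\le-\alpha\quad\text{a.s., for all }\eta\le\eta_0,\quad 0\le\theta\le1-Mh,\quad X_0\in K.$$
This range of $\theta$ includes PGLD.

## 3 Stability Analysis

### 3.1 Assumptions

The following assumptions hold throughout.

**Assumption 3.1** (Conditions on $K$). We have $d\ge2$, and $K$ is the closure of a bounded connected open set with $C^\infty$ boundary.

**Assumption 3.2** (Conditions on $f$ and the noise). We have $f\in C^\infty(\mathbb R^d)$. The $\xi_k$ are i.i.d., bounded and symmetric, with identity covariance.

Rademacher noise is included. Unless stated otherwise, constants may depend on $K,f,\beta$, the noise law and the test function in use. They never depend on $\eta,\theta,N$ or the initial point.

### 3.2 Main Result: Lyapunov Exponent of RGLD

**Theorem 3.3** (Main Theorem). *There is a number $\lambda=\lambda(K,f,\beta)$, independent of the noise law, with the following property. For every $\epsilon>0$ there is $\eta_0>0$ such that*
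$$\lambda-\epsilon\le\underline\lambda_{\eta,1}\le\overline\lambda_{\eta,1}\le\lambda+\epsilon\quad\text{a.s.}$$
*for all $\eta\le\eta_0$ and $X_0\in K$. Moreover,*
$$\lambda=\frac1d\left(\mathcal I-\int_K\Delta f\,d\pi-\int_{\partial K}\operatorname{tr}S\,d\pi_\partial\right),\tag{3}$$
*where the Fisher information $\mathcal I$, defined in Lemma 3.9, is finite and strictly positive.*

We call RGLD *chaotic* if $\lambda>0$. In that case, decreasing the step size does not remove the instability.

**Theorem 3.4** (High Temperature). *There is $c_K>0$, depending only on $K$, such that the following hold whenever $\beta\|f\|_{C^2(K)}\le c_K$.*

1. *If $\int_{\partial K}\operatorname{tr}S\,d\sigma\le0$, then $\lambda\ge c_K/\beta$. For $d=2$, the hypothesis means that $K$ has at least one hole.*
2. *If $d=2$ and $K$ has at most one hole, then the damped schemes contract at rate $c_K/\beta$.*

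**Theorem 3.5** (Low Temperature). *Suppose that (1) has a unique solution $x^*$, that $x^*\in\partial K$, and that $\mu_*:=-\partial_\nu f(x^*)>0$. With all quantities evaluated at $x^*$, put*
$$a=\langle\nabla^2f\,\nu,\nu\rangle,\qquad b=\min_{v\in\mathbb S,\ v\perp\nu}\langle(\nabla^2f+\mu_*S)v,v\rangle,$$
*and suppose that $b>0$.*

1. *We have $\limsup_{\beta\to\infty}\lambda\le-\min\{a,b\}$. If $a<b$ and no principal curvature of $\partial K$ vanishes at $x^*$, then $\lim_{\beta\to\infty}\lambda=-a$.*
2. *For every $\alpha<b$ and all sufficiently large $\beta$, the damped schemes contract at rate $\alpha$.*

The conditions $\mu_*>0$ and $b>0$ are strict complementarity and second-order sufficiency. They place no restriction on $a$. The stability of RGLD is thus decided by an entry of the Hessian that the optimality conditions ignore.

The damping required in these theorems costs only a constant factor in accuracy.

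**Proposition 3.6.** *For every smooth $g$, all small $\eta$ and all $\theta\in[0,1]$,*
$$\left|\frac1N\sum_{k=0}^{N-1}\mathbb E\,g(X_k)-\mathbb E_\pi g\right|\le C\left(\frac1{N\eta}+\eta+(1-\theta)h\right).$$
*In particular, the choice $\theta=1-Mh$ has bias $O(\eta)$.*

The case $\theta=1$ is due to Leimkuhler et al. (2023), and the proof is a small modification of theirs. Our last result passes from derivatives to actual pairs of runs.

**Theorem 3.7** (No Synchronization). *Suppose that $\lambda>0$ and that the noise has a bounded density. There are $c,\eta_0>0$ such that, for $\eta\le\eta_0$, any two RGLD runs with the same noise and $X_0\ne Y_0$ almost surely satisfy $|X_k-Y_k|>c\eta$ for infinitely many $k$.*

### 3.3 Proof of Theorem 3.3

Let $\mathcal A=\beta^{-1}\Delta_x-\langle\nabla f,\nabla_x\rangle$. We use the standard solvability of the Neumann problem (Gilbarg and Trudinger, 1983, Chapter 6): for smooth $g$ on $K$ and $\zeta$ on $\partial K$, there is a smooth $\phi$ with
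$$\mathcal A\phi+g=\int g\,d\pi+\int\zeta\,d\pi_\partial,\qquad \partial_\nu\phi=\zeta.\tag{4}$$
Testing with this $\phi$ gives the following consequence.

**(N)** If finite measures $m^\circ$ on $K$ and $m^\partial$ on $\partial K$ satisfy $\int\mathcal A\phi\,dm^\circ=\int\partial_\nu\phi\,dm^\partial$ for all smooth $\phi$, then $(m^\circ,m^\partial)$ is a multiple of $(\pi,\pi_\partial)$.

Call $F\in C^\infty(K\times\mathbb S)$ *admissible* if $F(p,\rho_pv)=F(p,v)$ for $p\in\partial K$. Extend $F$ smoothly beyond $K$, and homogeneously of degree zero in $v$. Put $\Phi_F=\log|v|+F$, and define
$$\begin{aligned}
\mathcal L\Phi(x,v)&=\mathcal A\Phi-\langle\nabla^2f(x)v,\nabla_v\Phi\rangle,\\
\mathcal B\Phi(p,v)&=-\tfrac12\big(\partial_\nu\Phi(p,v)+\partial_\nu\Phi(p,\rho_pv)\big)-\langle S_pv,\nabla_v\Phi(p,v)\rangle.
\end{aligned}$$

**Lemma 3.8.** *Let $F$ be admissible, and let $\Phi$ be $F$ or $\Phi_F$. Uniformly in $x\in K$, $p\in\partial K$ and $v\neq0$,*
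$$\begin{aligned}
\mathbb E\,\Phi\big(x-\eta\nabla f(x)+h\xi,\ v-\eta\nabla^2f(x)v\big)-\Phi(x,v)&=\eta\,\mathcal L\Phi(x,v)+O(\eta^2),\\
\Phi\big(p-r\nu_p,D_1(p,r)v\big)-\Phi(p+r\nu_p,v)&=2r\,\mathcal B\Phi(p,v)+O(r^2).
\end{aligned}$$

*Proof.* By homogeneity, take $|v|=1$. The first line is Taylor's formula, since the odd moments of $\xi$ vanish. For the second, (2) gives $D_1=\rho_p(I-2rS_p)+O(r^2)$. Expand in $r$ and use $\Phi(p,\rho_p\,\cdot)=\Phi(p,\cdot)$. ∎

A *stationary family* is a measurable family $m=(m_x)_{x\in K}$ of probability measures on $\mathbb S$ such that $m_p$ is $\rho_p$-invariant for $p\in\partial K$, and
$$\int_K m_x(\mathcal LF)\,d\pi+\int_{\partial K}m_p(\mathcal BF)\,d\pi_\partial=0\quad\text{for all admissible }F.\tag{5}$$
Families that agree $\gamma$-a.e. are identified. Put $A_x=\nabla^2f(x)$ on $K^\circ$ and $A_p=S_p$ on $\partial K$, and let
$$\lambda(m)=-\int m_x(\langle A_xv,v\rangle)\,d\gamma.$$

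**Lemma 3.9.** *There is exactly one stationary family $m$. It has densities $m_x=\varrho(x,\cdot)\,\omega$, and*
$$d\cdot\lambda(m)+\int\operatorname{tr}A\,d\gamma=\mathcal I:=\frac4\beta\iint|\nabla_x\sqrt\varrho|^2\,d\omega\,d\pi\in(0,\infty).$$

We set $\lambda=\lambda(m)$, which gives (3). By (5), every admissible $F$ satisfies
$$\lambda=\int m_x(\mathcal L\Phi_F)\,d\pi+\int m_p(\mathcal B\Phi_F)\,d\pi_\partial.\tag{6}$$

**Lemma 3.10** (Approximate Poisson Equation). *For every $\epsilon>0$, there are admissible $F_-$ and $F_+$ such that, everywhere,*
$$\mathcal L\Phi_{F_-}>\lambda-\epsilon,\quad \mathcal B\Phi_{F_-}>0,\qquad \mathcal L\Phi_{F_+}<\lambda+\epsilon,\quad\mathcal B\Phi_{F_+}<0.$$

**Completing the Proof of Theorem 3.3** Fix $v\neq0$. By compactness, the inequalities of Lemma 3.10 hold with a uniform margin. For small $\eta$, Lemma 3.8 therefore shows that $\Phi_{F_-}(X_k,J_kv)$ has bounded increments with conditional mean at least $(\lambda-\epsilon)\eta$. Since $F_-$ is bounded, the strong law for martingales gives
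$$\liminf_{N\to\infty}(N\eta)^{-1}\log|J_Nv|\ge\lambda-\epsilon\quad\text{a.s.}$$
The function $F_+$ gives the upper bound in the same way. Applying both bounds to a basis of $\mathbb R^d$ completes the proof. ∎

### 3.4 Strategy for Proving Lemma 3.9

Formally, the identity follows by taking $F=\log\varrho$ in (5). However, (5) contains no diffusion in $v$, so the measures $m_x$ could be singular.

We first smooth them in $v$ and bound the Fisher information uniformly. This shows that the mass of the singular part of $m_x$ does not depend on $x$. A trace inequality then controls the variation of $m_p$ along the boundary. Since $m_p$ must be invariant under a reflection that turns with $p$, the singular mass must vanish. Uniqueness comes from comparing the Fisher information, which is convex in $m$, with $\lambda(m)$, which is affine. Appendix B gives the details.

## 4 Examples

The following examples are treated analytically.

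### 4.1 Unit Disc

Let $f=0$, and regard the position $z$ and the unit vector $v$ as complex numbers. Put
$$w=z^2\bar v^2,\qquad q=\sqrt5-2,\qquad F=\log|1+qw|.$$
Since $F$ is harmonic in $z$, we have $\mathcal L\Phi_F=0$. On the circle, $\rho_z$ sends $w$ to $\bar w$, so $F$ is admissible. There $\langle Sv,v\rangle=(1-\operatorname{Re}w)/2$, and the flow $\dot v=-Sv$ induces $\dot w=(1-w^2)/2$ on directions. Using $q^2=1-4q$, we obtain
$$\mathcal B\Phi_F=\operatorname{Re}\left[-\frac{1-w}2-\frac{2qw}{1+qw}+\frac{q(1-w^2)}{2(1+qw)}\right]=-\frac{1-q}2.$$
As $\pi_\partial(\partial K)=2/\beta$, formula (6) gives
$$\lambda=-\frac{3-\sqrt5}{\beta}.$$

For standard reflected Brownian motion in the disc, Burdzy et al. (2006, Theorem 1.2) give the exponent $-2$; the required integral is evaluated in their Proposition 2.3. In our time scale this is $-4/\beta$. Thus the limiting rate of RGLD is wrong by a factor greater than five, even on this convex region.

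### 4.2 Thick-Walled Sphere

The two-dimensional test region of Sato et al. (2022) is the annulus $0.9\le|x|\le4$. For $f=0$, the curvature integrals of its two circles cancel, and (3) gives $\lambda=\mathcal I/2>0$. The damped schemes contract by Theorem 3.4. Two copies of the diffusion with the same noise converge to each other exponentially fast (Burdzy et al., 2006, Theorems 1.1 and 1.2).

### 4.3 Trust-Region Subproblem

Let $K$ be the unit ball in $\mathbb R^d$ and $f(x)=-\frac12|x+e_1|^2$. The only local minimizer is $x^*=e_1$, with $\mu_*=2$, $a=-1$ and $b=1$. As $\beta\to\infty$, the exponent of RGLD tends to $+1$, while the damped schemes contract at every rate below $1$.

## 5 Conclusion and Future Work

Reflection improves the weak accuracy of constrained Langevin dynamics, but it changes the sensitivity to the initial point by an amount that persists as $\eta\to0$. In the regimes of Theorems 3.4(2) and 3.5(2), a damping of order $\sqrt\eta$ gives both contraction and first-order bias.

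Three questions are left open. Our argument gives no rate of convergence in Theorem 3.3. Theorem 3.7 needs a density, so unlike the other results it does not cover Rademacher noise. Finally, we only bound the exponent of the damped schemes from above, and do not prove that it approaches that of the diffusion.

## References

Andres, S. (2011). Pathwise differentiability for SDEs in a smooth domain with reflection. *Electronic Journal of Probability*, 16.

Arnaudon, M. and Li, X.-M. (2017). Reflected Brownian motion: selection, approximation and linearization. *Electronic Journal of Probability*, 22.

Bedrossian, J., Blumenthal, A., and Punshon-Smith, S. (2022). A regularity method for lower bounds on the Lyapunov exponent for stochastic differential equations. *Inventiones Mathematicae*, 227.

Bossy, M., Gobet, E., and Talay, D. (2004). A symmetrized Euler scheme for an efficient approximation of reflected diffusions. *Journal of Applied Probability*, 41(3).

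Bubeck, S., Eldan, R., and Lehec, J. (2018). Sampling from a log-concave distribution with projected Langevin Monte Carlo. *Discrete & Computational Geometry*, 59(4).

Burdzy, K. (2009). Differentiability of stochastic flow of reflected Brownian motions. *Electronic Journal of Probability*, 14.

Burdzy, K., Chen, Z.-Q., and Jones, P. (2006). Synchronous couplings of reflected Brownian motions in smooth domains. *Illinois Journal of Mathematics*, 50.

Costantini, C., Pacchiarotti, B., and Sartoretto, F. (1998). Numerical approximation for functionals of reflecting diffusion processes. *SIAM Journal on Applied Mathematics*, 58(1).

DiPerna, R. J. and Lions, P.-L. (1989). Ordinary differential equations, transport theory and Sobolev spaces. *Inventiones Mathematicae*, 98.

Furstenberg, H. (1963). Noncommuting random products. *Transactions of the American Mathematical Society*, 108.

Gilbarg, D. and Trudinger, N. S. (1983). *Elliptic Partial Differential Equations of Second Order*. Springer.

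Grorud, A. and Talay, D. (1996). Approximation of Lyapunov exponents of nonlinear stochastic differential equations. *SIAM Journal on Applied Mathematics*, 56(2).

Khasminskii, R. Z. (1967). Necessary and sufficient conditions for the asymptotic stability of linear stochastic systems. *Theory of Probability and Its Applications*, 12.

Lamperski, A. (2021). Projected stochastic gradient Langevin algorithms for constrained sampling and non-convex learning. In *Conference on Learning Theory*, PMLR 134.

Leimkuhler, B., Sharma, A., and Tretyakov, M. V. (2023). Simplest random walk for approximating Robin boundary value problems and ergodic limits of reflected diffusions. *Annals of Applied Probability*, 33(3).

Mattingly, J. C. (2003). Contractivity and ergodicity of the random map $x\mapsto|x-\theta|$. *Theory of Probability and Its Applications*, 47(2).

Sato, K., Takeda, A., Kawai, R., and Suzuki, T. (2022). Convergence error analysis of reflected gradient Langevin dynamics for globally optimizing non-convex constrained problems. *arXiv:2203.10215*.

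Talay, D. (1991). Approximation of upper Lyapunov exponents of bilinear stochastic differential systems. *SIAM Journal on Numerical Analysis*, 28(4).

## A Proof of Lemma 3.10 and of Existence in Lemma 3.9

Let $Z$ be the disjoint union of $K\times\mathbb S$ and $\partial K\times\mathbb S$. Write $\mathcal GF=(\mathcal LF,\mathcal BF)\in C(Z)$. For admissible $F$, the function $\mathcal BF$ is invariant under $(p,v)\mapsto(p,\rho_pv)$.

**Claim.** Let $G\in C(Z)$ have a boundary component with this invariance. If $G$ has positive integral against every stationary family, with the weights in (5), then $G+\mathcal GF>0$ for some admissible $F$.

Suppose not. Then the affine space $G+\operatorname{range}\mathcal G$ misses the open cone of positive functions. The Hahn–Banach theorem gives a nonzero nonnegative measure on $Z$ that annihilates the range and integrates $G$ to a nonpositive number. Symmetrizing its boundary part under $\rho$ preserves both properties.

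Taking $F=\phi(x)$ and using (N), we find that its position marginals are a positive multiple of $(\pi,\pi_\partial)$. Disintegration now gives a stationary family against which $G$ has nonpositive integral. This proves the claim.

If no stationary family existed, the claim would apply to $G=0$ and give $\mathcal GF>0$. By Lemma 3.8, $\mathbb E F(X_k,J_kv)$ would then grow linearly for $\theta=1$ and small $\eta$. This is impossible because $F$ is bounded, so a stationary family exists.

Given the uniqueness proved in Appendix B, Lemma 3.10 follows by applying the claim to
$$G=(\epsilon,0)\pm\big(\mathcal L\log|v|-\lambda,\ \mathcal B\log|v|\big).\qquad∎$$

## B Proof of Lemma 3.9

Let $m$ be any stationary family. On $\mathbb S$, define the vector field $V_x(v)=-A_xv+\langle A_xv,v\rangle v$. The last terms of $\mathcal LF$ and $\mathcal BF$ equal $\langle V_x,\nabla_vF\rangle$, and
$$\operatorname{div}V_x=d\cdot\langle A_xv,v\rangle-\operatorname{tr}A_x.$$
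The left side of the identity in Lemma 3.9 is therefore $\Lambda(m):=-\int m_x(\operatorname{div}V_x)\,d\gamma$.

Let $\mathcal H$ be the space of $F\in H^1(K^\circ;L^2(\omega))$ whose traces satisfy $F(p,\rho_p\,\cdot)=F(p,\cdot)$. Using traces as boundary values, put
$$(F,G)=\iint FG\,d\omega\,d\gamma,\qquad \mathcal E(F,G)=\frac1\beta\iint\langle\nabla_xF,\nabla_xG\rangle\,d\omega\,d\pi,$$
and $\mathcal E(F)=\mathcal E(F,F)$. Let $\mathcal NF$ be $-\mathcal AF$ on $K^\circ$ and $\partial_\nu F$ on $\partial K$. Green's formula reads $\mathcal E(G,F)=(G,\mathcal NF)$ for smooth $F$. We use the following rigidity property twice.

**(R)** If $G_j\in\mathcal H$, $\mathcal E(G_j)\to0$ and $G_j\to G$ in $L^2(\gamma\otimes\omega)$, then $G$ is constant.

Indeed, the convergence holds in $\mathcal H$, so $G$ is independent of $x$ and invariant under every $\rho_p$. Every unit vector is an outer normal of $K$, so these reflections generate the orthogonal group.

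### B.1 Smoothing in the Direction Variable

Let $T$ be the Markov operator on $\mathbb S$ with kernel $k(v,w)=c_\varepsilon e^{-|v-w|^2/(2\varepsilon^2)}$, and let $u(x,\cdot)$ be the density of $Tm_x$. For fixed $\varepsilon$, the function $u$ is smooth in the direction variable and lies between two positive constants.

Since $T$ commutes with orthogonal maps, it preserves admissibility. Applying (5) to $TF$ gives
$$(u,\mathcal NF)=(g,F),\qquad g(x,w):=\int\langle V_x(v),\nabla_vk(v,w)\rangle\,m_x(dv),$$
where $g$ is bounded. We claim that $u\in\mathcal H$, that its boundary values are its trace, and that
$$\mathcal E(u,F)=(g,F)\quad\text{for all }F\in\mathcal H.\tag{7}$$

By the Lax–Milgram theorem, some $\tilde u\in\mathcal H$ satisfies $\mathcal E(\tilde u,F)+(\tilde u,F)=(g+u,F)$ for all $F\in\mathcal H$. Then $z=u-\tilde u$ satisfies $(z,F+\mathcal NF)=0$ for all admissible $F$. It suffices to show that $z=0$.

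Let $E$ be the space of spherical harmonics of a fixed degree. Let $H$ be $E$-valued, given on $K^\circ$ and on $\partial K$ by two unrelated functions, smooth on $K$ and on $\partial K$ respectively. Solve $\mathcal E(F,G)+(F,G)=(H,G)$ among the $E$-valued elements of $\mathcal H$.

This $F$ is smooth up to the boundary. To see this, locally choose smooth orthogonal matrices $Q(x)$ with $Q(p)e_1=\nu_p$, and consider $F(x,Q(x)v)$. Its components that are odd in $v_1$ satisfy Dirichlet conditions, and the even ones satisfy Neumann conditions. They are coupled only through terms of order at most one in the interior and of order zero on the boundary. Scalar elliptic regularity therefore improves $H^j$ to $H^{j+1}$ for every $j\ge1$.

Thus $F$ is admissible, and $F+\mathcal NF-H$ vanishes on $K^\circ$ and is $\rho_p$-odd on $\partial K$. Since $z(p,\cdot)$ is $\rho_p$-even, we get $(z,H)=0$. Such $H$ span a dense subspace of $L^2(\gamma\otimes\omega)$, which proves (7).

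### B.2 Renormalization

Fix $x$, and let $(v,w)$ have the law $m_x(dv)k(v,w)\omega(dw)$. Write $V_x(v)=\Omega(v)v$, where $\Omega(v)=v(A_xv)^\top-(A_xv)v^\top$ is skew-symmetric and Lipschitz in $v$. Because $T$ commutes with rotations,
$$\int gF\,d\omega=m_x(\langle V_x,\nabla TF\rangle)=\mathbb E\langle\Omega(v)w,\nabla F(w)\rangle.$$
Replacing $\Omega(v)$ by $\Omega(w)$ and using $\mathbb E|v-w|^4\le C\varepsilon^4$, we get
$$\left|\int gF\,d\omega-\int u\langle V_x,\nabla F\rangle\,d\omega\right|\le C\varepsilon\left(\int u|\nabla F|^2d\omega\right)^{1/2}.$$

Take $F=\phi(x)\Theta'(u)$ in (7), with $\phi$ and $\Theta$ smooth, and integrate by parts on $\mathbb S$. This gives
$$\begin{aligned}
&\mathcal E(\Theta(u),\phi)+\frac1\beta\iint\phi\,\Theta''(u)|\nabla_xu|^2\,d\omega\,d\pi\\
&\qquad=-\big(\phi\,(u\Theta'(u)-\Theta(u)),\ \operatorname{div}V\big)+O\Big(e_\varepsilon\|\phi\|_\infty\sup_{t>0}|t\Theta''(t)|\Big),
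\end{aligned}\tag{8}$$
where $e_\varepsilon=\int\|\varepsilon\nabla_w\log u\|_{L^2(u\,d\omega)}\,d\gamma$. The implied constant does not depend on $\varepsilon,\phi,\Theta$.

Differentiating the kernel shows that $|\varepsilon\nabla_w\log u|\le\mathbb E[\,|v-w|/\varepsilon\mid w\,]$. Hence $\varepsilon\nabla_w\log u$ is uniformly bounded in $L^4(u\,d\omega)$, and $e_\varepsilon\le C$.

Its $L^1(u\,d\omega)$ norm is $\|\varepsilon\nabla Tm_x\|_{L^1}$. The operators $\varepsilon\nabla T$ are uniformly bounded on $L^1$ and tend to zero on smooth functions, so this norm tends to zero if $m_x\ll\omega$. Interpolation and dominated convergence give
$$e_\varepsilon\to0\quad\text{if }m_x\ll\omega\text{ for }\gamma\text{-a.e. }x.\tag{9}$$

Taking $\Theta(t)=t\log t$ and $\phi=1$ in (8), we obtain
$$4\mathcal E(\sqrt u)=-(u,\operatorname{div}V)+O(e_\varepsilon)\le C.\tag{10}$$

### B.3 Absolute Continuity

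Let $\varrho(x,\cdot)$ be the density of the absolutely continuous part of $m_x$, and let $\mathfrak s(x)$ be the mass of its singular part.

Define $\Theta_n$ by $\Theta_n(0)=0$ and $\Theta_n'(t)=1-(1+t)^{-1/n}$. Then $0\le t\Theta_n''\le1/n$ and $0\le t\Theta_n'-\Theta_n\le t/n$. By (8) and (10),
$$|(\Theta_n(u),\mathcal N\phi)|\le C\|\phi\|_\infty/n.$$
As $\varepsilon\to0$, we have $u\to\varrho$ almost everywhere on $\mathbb S$. Since $t-\Theta_n(t)=o(t)$ at infinity, the functions $u-\Theta_n(u)$ are uniformly integrable. Therefore
$$\int\Theta_n(u)\,d\omega\longrightarrow\mathfrak s+\int\Theta_n(\varrho)\,d\omega.$$
The last integral tends to zero as $n\to\infty$. We conclude that $\int\mathfrak s\,\mathcal N\phi\,d\gamma=0$ for every smooth $\phi$. By (N), $\mathfrak s$ is constant $\gamma$-a.e.

Next, apply the trace inequality from $H^1(K^\circ)$ to $H^{1/2}(\partial K)$ to $\sqrt u$. Using (10) and $\|u_p-u_q\|_{L^1}\le2\|\sqrt{u_p}-\sqrt{u_q}\|_{L^2}$, and then lower semicontinuity and Fatou's lemma, we obtain
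$$\iint\frac{\|m_p-m_q\|_{\rm TV}^2}{|p-q|^d}\,\sigma(dp)\,\sigma(dq)<\infty.\tag{11}$$

Near a point of $\partial K$ farthest from the origin, all principal curvatures are positive. Choose a relatively open set $\Gamma$ there on which $q\mapsto\nu_q$ is a diffeomorphism onto its image. Choose $p\in\Gamma$ with singular mass $\mathfrak s$ for which the $q$-integral in (11) is finite. Let $B$ be an $\omega$-null Borel set with $m_p(B)=\mathfrak s$.

For fixed $v$, the map $\nu\mapsto v-2\langle v,\nu\rangle\nu$ is a local diffeomorphism of $\mathbb S$ away from $v^\perp$. By Fubini's theorem, $m_p(\rho_qB)=0$ for a.e. $q\in\Gamma$. As $m_q(\rho_qB)=m_q(B)$, it follows that
$$\mathfrak s=(m_p-m_q)(B)-(m_p-m_q)(\rho_qB)\le\|m_p-m_q\|_{\rm TV}$$
for a.e. $q\in\Gamma$. The function $|p-q|^{-d}$ is not integrable on the $(d-1)$-dimensional set $\Gamma$. Hence $\mathfrak s=0$.

### B.4 The Identity and Strict Positivity

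Now $\sqrt u\to\sqrt\varrho$ in $L^2(\gamma\otimes\omega)$, and (9) and (10) give
$$4\mathcal E(\sqrt u)\to\Lambda(m).\tag{12}$$
By weak compactness, $\sqrt\varrho\in\mathcal H$ and $4\mathcal E(\sqrt\varrho)\le\Lambda(m)$. Conversely, the Cauchy–Schwarz inequality gives $|\nabla_xu|^2\le4u\,T(|\nabla_x\sqrt\varrho|^2)$, so $\mathcal E(\sqrt u)\le\mathcal E(\sqrt\varrho)$. Thus $\Lambda(m)=4\mathcal E(\sqrt\varrho)=\mathcal I$.

Suppose that $\mathcal I=0$. Then $\varrho=1$ by (R), and (5) reduces to $(F,\operatorname{div}V)=0$ for all admissible $F$. Choose uniformly bounded admissible functions that equal $\operatorname{div}V_p$ on $\partial K$ and tend to zero on $K^\circ$. This gives $\operatorname{div}V_p=0$ on $\partial K$. Evaluating at $v=\nu_p$ gives $\operatorname{tr}S_p=0$, which is false on $\Gamma$. Hence $\mathcal I>0$.

### B.5 Uniqueness

Let $m'$ be another stationary family and $\bar m=(m+m')/2$. Use primes and bars for the corresponding objects, and put $\vartheta=u/(2\bar u)\in(0,1)$. Direct expansion gives
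$$4\big(\mathcal E(\sqrt u)+\mathcal E(\sqrt{u'})-2\mathcal E(\sqrt{\bar u})\big)=\frac2\beta\iint\frac{\bar u\,|\nabla_x\vartheta|^2}{\vartheta(1-\vartheta)}\,d\omega\,d\pi.$$
Since $\Lambda$ is affine, (12) implies that $\iint\bar u|\nabla_x\vartheta|^2\,d\omega\,d\pi\to0$.

For small $\delta>0$, put $\ell=\log(1+1/\delta)$ and $\zeta=\ell^{-1}\log(1+\bar u/\delta)$. Apply (8) to $\bar m$ with $\phi=1$ and $\Theta(t)=-\log(1+t/\delta)$. Here $0\le t\Theta'-\Theta\le\log(1+t/\delta)$, so Jensen's inequality and (9) give
$$\limsup_{\varepsilon\to0}\mathcal E(\zeta)\le C/\ell.$$
Since $\zeta^2\le C_\delta\bar u$, we also have $\limsup_{\varepsilon\to0}\mathcal E(\vartheta\zeta)\le2C/\ell$.

Let $\varepsilon\to0$ and then $\delta\to0$. The functions $\vartheta\zeta\in\mathcal H$ converge in $L^2(\gamma\otimes\omega)$ to $\mathbf 1_{\{\bar\varrho>0\}}\varrho/(2\bar\varrho)$. The first limit uses the bound $\zeta^2\le C_\delta\bar u$, and the second is dominated by $1+\log_+\bar\varrho$. By (R), the limit is constant. Hence $\varrho$ is a multiple of $\bar\varrho$, and normalization gives $m=m'$. ∎

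## C Proofs of Theorems 3.4 and 3.5

### C.1 A Criterion for the Damped Schemes

**Lemma C.1.** *Let $\Phi=\Phi_F$ have boundary values*
$$\Phi(p,v)=\tfrac12\log\big(|\Pi_pv|^2+t\langle v,\nu_p\rangle^2\big)+\phi(p)$$
*for some $t\in(0,1]$. Suppose that $\mathcal L\Phi<-\alpha$ everywhere, and that $\mathcal B\Phi(p,v)<0$ for all unit $v\perp\nu_p$. Then the damped schemes contract at rate $\alpha$.*

*Proof.* For a unit vector $v$, put $y=\langle v,\nu_p\rangle$ and
$$W(r)=\Phi\big(p-\theta r\nu_p,D_\theta(p,r)v\big)-\Phi(p+r\nu_p,v).$$
Since $D_\theta(p,0)=\Pi_p-\theta\nu_p\nu_p^\top$, we have $e^{2W(0)}\le1-t(1-\theta)y^2$.

For $|y|\le1/2$ and small $r$, the function $W$ is smooth in all variables. At $y=0$, we have $W'(0)=(1+\theta)\mathcal B\Phi(p,v)<0$. By compactness, there is $y_0>0$ such that $W(r)\le0$ for $|y|\le y_0$, $r\le y_0$ and all $\theta\in[0,1]$.

For $|y|>y_0$, note that $e^\Phi$ is locally Lipschitz, including at $v=0$. Hence
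$$e^{W(r)}\le1-\tfrac12t(1-\theta)y_0^2+Cr.$$
As $r\le Ch$, this is at most one when $1-\theta\ge Mh$ and $M$ is large.

Thus a boundary step never increases $\Phi(X_k,J_kv)$. For small $\eta$, the increments from gradient steps are bounded and have conditional mean at most $-\alpha\eta$. The strong law for martingales finishes the proof. If $J_kv$ ever vanishes, the bound for that $v$ is immediate. ∎

### C.2 Proof of Theorem 3.4

For $d=2$, write $\kappa=\operatorname{tr}S$. By the Gauss–Bonnet theorem, $\int\kappa\,d\sigma$ is a positive multiple of one minus the number of holes.

*Part 1.* Let $\lambda_0$ be the exponent for $f=0$ and $\beta=1$. It is positive by (3). Lemma 3.10 gives $F$, depending only on $K$, with $\Delta_x\Phi_F>\lambda_0/2$ and $\mathcal B\Phi_F>0$. The operator $\mathcal B$ does not involve $f$ or $\beta$. Using this $F$ in (6) gives
$$\lambda\ge\frac{\lambda_0}{2\beta}-C_K\|f\|_{C^2(K)},$$
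which proves the claim.

*Part 2.* For $v\in\mathbb S$, let $H(\cdot,v)$ be the harmonic function with boundary values $\frac12\log(1-\frac12\langle v,\nu_p\rangle^2)$. It is nonconstant, and it attains its maximum at $p$ when $v\perp\nu_p$. For such $v$, Hopf's lemma gives $\psi(p):=\partial_\nu H(p,v)>0$. The function $\psi$ is smooth and does not depend on the sign of $v$.

Solve
$$\Delta\phi=-c,\qquad\partial_\nu\phi=-\kappa-\psi/2,\qquad c=\frac1{|K|}\int(\kappa+\psi/2)\,d\sigma>0,$$
and put $F=H+\phi$. For tangent $v$, we have $Sv=\kappa v$ and $\langle v,\nabla_v\Phi_F\rangle=1$, so $\mathcal B\Phi_F=-\psi/2<0$. Also $\mathcal L\Phi_F\le-c/\beta+C_K\|f\|_{C^2(K)}$. Lemma C.1 applies with $t=1/2$. ∎

### C.3 Proof of Theorem 3.5

Constants in the estimates of this subsection do not depend on $\beta\ge1$. Near $\partial K$, put
$$n=-\nabla s,\qquad S=-\nabla^2s,\qquad\mu=\langle\nabla f,\nabla s\rangle.$$
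The first two extend the normal and the shape operator. We have $Sn=0$ and $\mu(x^*)=\mu_*$.

**Concentration.** Integrating $e^{-\beta f}$ over the points of $K$ within $1/\beta$ of $x^*$ shows that $\pi\le C\beta^de^{-\beta(f-f(x^*))}$. Hence $\gamma$ has exponentially small mass outside each neighborhood of $x^*$. Its total mass is bounded, because $\pi_\partial(\partial K)=-\int\mathcal As\,d\pi$.

Integration along normals gives $f-f(x^*)\ge\mu_*s/2$ near $x^*$. Consequently, $\pi(s>\beta^{-9/10})$ decays faster than every power of $\beta$.

**Upper bounds.** With all quantities evaluated at $x^*$, let
$$\bar A=\tfrac12(\nabla^2f+\rho\,\nabla^2f\,\rho)+\mu_*S.$$
This matrix has eigenvalue $a$ on $\nu$, and smallest eigenvalue $b$ on $\nu^\perp$. For a symmetric matrix $Q$ commuting with $\rho_{x^*}$, define
$$F_Q(x,v)=\mu_*^{-1}s(x)\langle(Q-\nabla^2f(x^*))v,v\rangle.$$
It vanishes on $\partial K$, so it is admissible. For unit $v$, differentiation gives
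$$\begin{aligned}
\mathcal L\Phi_{F_Q}&=-\langle Qv,v\rangle+O(|x-x^*|+\beta^{-1}),\\
\mathcal B\Phi_{F_Q}&=\mu_*^{-1}\langle(Q-\bar A)v,v\rangle+O(|p-x^*|).
\end{aligned}$$
Taking $Q=\bar A$ in (6) yields
$$\lambda=-\int m_x(\langle\bar Av,v\rangle)\,d\pi+o(1).\tag{13}$$
This proves the upper bound in Part 1.

For Part 2, take $Q=bI$ and $w(x)=C(|x-x^*|^2+\beta^{-2})^{1/2}$ with $C$ large. Then $\mathcal L\Phi_{F_Q}<-b+w$ everywhere, and $\mathcal B\Phi_{F_Q}<w$ on tangent vectors. Add to $F_Q$ the solution of (4) with $g=\zeta=w$. The resulting $\Phi$ satisfies $\mathcal L\Phi<-b+\int w\,d\gamma$, and $\mathcal B\Phi<0$ on tangent vectors. Since $\int w\,d\gamma\to0$, Lemma C.1 with $t=1$ proves Part 2.

**The limit when $a<b$.** By (13), it suffices to show that the direction concentrates near $\pm n$. For unit $v$, write $y=\langle v,n\rangle$ and $\tau=v-yn$. With $H=\nabla^2f(x)$, put
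$$\begin{aligned}
q&=\langle(H+\mu S)\tau,\tau\rangle-\langle Hn,n\rangle|\tau|^2,\\
g&=-\langle\nabla f,S\tau\rangle-(1-2y^2)\langle Hn,\tau\rangle-\mu y\langle S\tau,\tau\rangle.
\end{aligned}$$
In a fixed small neighborhood $U$ of $x^*$, the hypotheses give $\mu\ge c$, $q\ge c|\tau|^2$ and $|S\tau|\ge c|\tau|$. Also $|g|\le C|\tau|$. With $\mathcal D=\mathcal L-\beta^{-1}\Delta_x$, we have
$$\mathcal Dy=g+yq,\qquad\mathcal Ds=-\mu,\qquad\nabla_xy=S\tau\perp\nabla s.$$

Set $t=\beta^{-1/3}$ and $\psi(y)=\frac12\log(y^2+t^2)$, and define on $U$
$$F=\psi(y)+s\,\psi'(y)\,g/\mu.$$
A reflection changes the sign of $y$ and fixes $\tau$. The even part of $\psi'g/\mu$ is therefore $-y\psi'\langle S\tau,\tau\rangle$. This cancels $\mathcal B\psi(y)=y\psi'\langle S\tau,\tau\rangle$, so $\mathcal BF=0$.

Using $|\psi^{(j)}|\le Ct^{-j}$ for $j=1,2,3$ and $|y\psi''|\le C/t$, we find
$$\mathcal LF=\frac{y^2q}{y^2+t^2}+\left(\frac{|S\tau|^2}\beta+\frac{sg^2}\mu\right)\psi''(y)+O\left(\frac st+\frac1{\beta t}+\frac s{\beta t^3}\right).$$
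Suppose that $s\le\beta^{-9/10}$. Then the remainder is $O(\beta^{-1/2})$, and there are two cases.

- If $|y|\ge t/2$, the first term is at least $c|\tau|^2$ and the second is $O(\beta^{-7/30})|\tau|^2$.
- If $|y|<t/2$, the first term is nonnegative. Since $\psi''\ge c/t^2$, the second is at least $c\beta^{-1/3}|\tau|^2$.

In both cases, for large $\beta$,
$$\mathcal LF\ge c\beta^{-1/3}|\tau|^2-C\beta^{-1/2}.$$

Multiply $F$ by a fixed cutoff in $x$ that is supported in $U$ and equals one near $x^*$. The product is admissible, and its derivatives grow at most polynomially in $\beta$. Applying (5) and the concentration bounds gives
$$\int_Um_x(|\tau|^2)\,d\pi=O(\beta^{-1/6}).$$
Together with (13), this proves that $\lambda\to-a$. ∎

## D Proofs of Proposition 3.6 and Theorem 3.7

### D.1 Proof of Proposition 3.6

Let $r_k=\operatorname{dist}(X_k',K)$. A boundary step increases $s$ by $(1+\theta)r_k$, and a gradient step changes its mean by $O(\eta)$. Since $s$ is bounded on $K$,
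$$\mathbb E\sum_{k=1}^Nr_k\le C(1+N\eta).$$
Let $\phi$ solve (4) with $\zeta=0$. A gradient step changes $\phi$ by $\eta(\mathbb E_\pi g-g(X_k))+O(\eta^2)$ in conditional mean. Since $\partial_\nu\phi=0$, a boundary step changes it by
$$O\big((1-\theta)r^2+r^3\big)=O\big((1-\theta+h)hr\big).$$
Sum over $k$, take expectations and divide by $N\eta$. ∎

### D.2 Proof of Theorem 3.7

Condition on the past, and put $\delta=Y_k-X_k$ and $\delta'=Y'_{k+1}-X'_{k+1}$. The vector $\delta'$ is then deterministic, and $|\delta|/2\le|\delta'|\le2|\delta|$. Distinct runs can merge only if $X'_{k+1}$ and $Y'_{k+1}$ are mirror images. This requires $X'_{k+1}+\delta'/2\in\partial K$, which has probability zero. Hence the runs stay distinct.

By Lemma 3.10, choose $\Phi=\Phi_F$ with $\mathcal L\Phi>\lambda/2$ and $\mathcal B\Phi>0$. Put
$$\Psi(x,v)=\Phi(x,v)+c_1h\,e^{-s(x)/h}.$$
A reflection decreases the last term by at most $Cc_1r$. For small fixed $c_1>0$, a linearized boundary step therefore does not decrease $\Psi$. Symmetry of the noise gives $\mathbb Ee^{-\langle\nabla s,\xi\rangle}\ge1+|\nabla s|^2/2$, and $|\nabla s|=1$ near $\partial K$. Thus the linearized difference $v^+=D_{k+1}(I-\eta\nabla^2f(X_k))\delta$ satisfies
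$$\mathbb E\,\Psi(X_{k+1},v^+)-\Psi(X_k,\delta)\ge\frac{\lambda\eta}2+\frac{c_1h}4e^{-s(X_k)/h}-Ch^3.\tag{14}$$

Suppose that $|\delta|\le\eta$. We compare $v^+$ with the true difference $\delta^+=Y_{k+1}-X_{k+1}$. Let $E$ be the event $|s(X'_{k+1})|\le2|\delta|$.

Outside $E$, the segment from $X'_{k+1}$ to $Y'_{k+1}$ misses $\partial K$. Hence $\delta^+=v^++O(|\delta|^2)$, and replacing $v^+$ by $\delta^+$ changes $\Psi$ by $O(|\delta|)$.

On $E$, put $Z=s(X'_{k+1})+s(X'_{k+1}+\delta')$, so that $|Z|\le6|\delta|$. In normal coordinates, the reflection is $(p,s)\mapsto(p,|s|)$. These coordinates are bi-Lipschitz, so
$$c\min\{|\delta|,|Z|\}\le|\delta^+|\le C|\delta|.$$
The change in $\Psi$ is therefore at most $C+\log_+(|\delta|/|Z|)$ in absolute value.

The event $E$ requires $s(X_k)\le Ch$. In that case, $X'_{k+1}$ has density at most $Ch^{-d}$ on a ball of radius $Ch$. On this ball, the derivative of $Z$ in the fixed direction $\nabla s(X_k)$ is at least one. Hence $\mathbb P(|Z|\le t)\le Ct/h$. The contribution of $E$ to the first two absolute moments of the change is consequently at most $C(|\delta|/h)e^{-s(X_k)/h}$.

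If $|\delta|\le c\eta$ with $c$ and $\eta$ small, both errors are absorbed by (14). At all such times, the increment of $\Psi(X_k,Y_k-X_k)$ has conditional mean at least $\lambda\eta/4$ and bounded conditional variance. By the strong law for martingales, $\Psi(X_k,Y_k-X_k)\to\infty$ almost surely on the event that $|Y_k-X_k|\le c\eta$ for all large $k$. Since this quantity is bounded above, that event has probability zero. ∎
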